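\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\CP}[1]{[\![#1]\!]}
\newcommand{\rk}{\operatorname{rank}_{\mathrm{CP}}}
\newcommand{\brk}{\underline{\operatorname{rank}}_{\mathrm{CP}}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for the CP Rank of\\ Structured Second-order RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight tensor of a second-order recurrent neural network (2RNN) can be compressed by imposing a sparsity pattern, as in multi-head models and automata, or by a CP decomposition, as in CPRNNs. We determine the rank that a CPRNN needs in order to express a block-sparse 2RNN. For every pattern of $m\times m\times m$ blocks in a $k\times k\times k$ grid, the CP rank and border rank of almost every tensor with that pattern are given by a combinatorial formula. The formula is tight up to a factor $O(k^{\eps})$ once $m$ is a large enough power of $k$, and up to $O(\log k)$ as $m\to\infty$. For balanced patterns of density $\delta$ and side $n=km$, with $m$ large, the rank is $\Theta(\sqrt{\delta}\,n^2)$, although the parameter count suggests $\delta n^2$. In particular, $k$ unrelated heads that read the same wide input need only $O(\sqrt k)$ times the rank of one generic head. The lower bound needs no blocks. It shows that an $n$-state automaton adding modulo $n$ needs rank $\Omega(n^{3/2})$ for almost all weights, and it extends to approximation by deep nonlinear CPRNNs.
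\end{abstract}

\section{Introduction}

Second-order recurrent neural networks (2RNNs) update their state through a bilinear function of the previous state and the current input. Their linear form generalizes weighted finite automata \citep{li2022}. When the state and the input both have dimension $n$, the update has $n^3$ weights, and there are two common ways to reduce this number. One is to allow only some groups of coordinates to interact, as in block-diagonal (multi-head) recurrences \citep{ebrahimi2025,walker2025}. The other is to use a CP decomposition of rank $R$ \citep{sutskever2011}.

\citet{lizaire2024} named the second model CPRNN and studied how its expressive power grows with $R$, from first-order RNNs at $R=0$ to all 2RNNs at the maximal tensor rank. The top of this hierarchy is now known to lie at $R=(1/3+o(1))n^2$ \citep{bm2026}. These results do not say where in the hierarchy a structured model sits. Three questions remain:
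\begin{itemize}
\item What rank is needed to express a 2RNN with a given sparsity pattern, such as a multi-head network or a weighted automaton?
\item Does sparsity lower that rank at all, and if so, does the rank fall in proportion to the number of weights?
\item Does the answer change if the CPRNN may be deeper, use other activation functions, and only approximate its target?
\end{itemize}

The matrix version of the first question has a classical answer. The generic rank of a sparsity pattern is the size of its largest matching, which by K\"onig's theorem is the least number of rows and columns covering it \citep{edmonds1967}. For tensors the two obvious estimates are far apart. If a fraction $\delta$ of the entries is free, counting parameters gives $R\geq\delta n^2/3$. Covering the pattern by fibers often gives nothing better than $R\le n^2$.

We show that both estimates miss the truth. For balanced patterns of wide blocks, the rank has the order of their geometric mean $\sqrt\delta\,n^2$. This follows from an analogue of K\"onig's theorem that applies to every pattern. Call a set of positions \emph{$h$-spread} if it has at most $h$ elements in each fiber and at most $h^2$ in each slice, and let
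\begin{equation}\label{eq:nu}
\nu(S)=\max\big\{\,|E|/h \;:\; h\ge 1 \text{ an integer},\ E\subseteq S \text{ is $h$-spread}\,\big\}.
\end{equation}
For each $\eps>0$ there is a constant $C$ such that, for all $S\subseteq[k]^3$ and $m\ge k^C$, almost every tensor $\At$ whose nonzero $m\times m\times m$ blocks are indexed by $S$ satisfies
\begin{equation}\label{eq:main}
\tfrac{1}{6000}\,\nu(S)\,m^2\ \le\ \brk(\At)\ \le\ \rk(\At)\ \le\ Ck^{\eps}\,\nu(S)\,m^2 ,
\end{equation}
where $\brk$ is the border rank.

\paragraph{Summary of contributions}
We prove the lower bound in \eqref{eq:main} for every block size, including $m=1$ (Theorem~\ref{thm:lower}). We give an exact decomposition of $k$ arbitrary heads sharing an input whose rank grows like $\sqrt k$ (Theorem~\ref{thm:heads}). We then show that these two results meet for every pattern (Theorem~\ref{thm:upper}), and that they meet up to a constant for balanced patterns (Corollary~\ref{cor:sqrt}). Finally, we carry the bounds from tensors to the functions computed by recurrent networks (Theorem~\ref{thm:rnn}).

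\paragraph{Related work}
The generic rank of dense third-order tensors was studied by \citet{strassen1983} and \citet{lickteig1985}. For block-diagonal tensors, additivity can fail both for border rank \citep{schonhage1981} and for rank \citep{shitov2019}, while \citet{li2026} proves that rank is additive for two generic complex cubical blocks. We know of no earlier determination of the order of the rank for general block patterns.

Lower bounds on the CP rank of neural networks have mostly come from unfoldings \citep{cohen2016,khrulkov2018}. For $n\times n\times n$ tensors, such linear methods cannot prove more than $O(n)$ \citep{efremenko2018,buczynski2026}. \citet{lm2019} obtain border rank $2.02n$ for explicit weights on the pattern $i+j+l=0$, and \citet{lovitz2026} constructs explicit tensors of border rank $3n-o(n)$. \citet{narayanan2026} studies semi-explicit tensors of high rank. Our lower bounds concern almost all weights on a prescribed pattern and do not give explicit tensors. On the pattern of \citet{lm2019} they give $\Omega(n^{3/2})$. Deep CPRNNs are studied by \citet{lizaire2026}.

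Several of our tools have known sources. Differentiating a decomposition is the idea of Terracini's lemma, and is also used by \citet{li2026}. Counting the dimension spanned by products goes back to \citet{shoup1996}. Our commutator identity is a relative of the Hurwitz--Radon identities for sums of squares, which \citet{hrubes2024} amplified by a product construction. Arranging $k$ products in a $\sqrt k\times\sqrt k$ grid was suggested by the degeneration of matrix multiplication to a diagonal tensor \citep{strassen1987}. The telescoping step in Theorem~\ref{thm:heads} imitates the equivalence of the $K$- and $J$-methods of interpolation \citep{bergh1976}. Extracting a bilinear algorithm from second derivatives follows \citet{strassen1973}.

\section{Preliminaries}

This section defines patterns, the two notions of rank, and the models we compare.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. A tensor $\At\in\R^{n_1\times n_2\times n_3}$ is identified with the trilinear form $\At(\mb x,\mb y,\mb z)=\sum\At_{ijl}\,x_iy_jz_l$. Contracting only its first two modes gives the vector $\At\times_1\mb x\times_2\mb y$. A \emph{slice} is the set of positions obtained by fixing one index, and a \emph{fiber} is the set obtained by fixing two. Each position lies in three slices and three fibers.

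A \emph{pattern} is a set $S$ of positions, and $\R^S$ is the space of tensors vanishing outside $S$. The pattern $S[m]$ is obtained by replacing each position of $S$ with an $m\times m\times m$ block. ``Almost every'' refers to Lebesgue measure.

\subsection{CP decomposition}
For matrices $\mb A,\mb B,\mb C$ with $R$ columns, $\CP{\mb A,\mb B,\mb C}$ is the tensor $\sum_{\rho=1}^R a_\rho(\mb x)b_\rho(\mb y)c_\rho(\mb z)$, where the columns are read as linear forms. The \emph{CP rank} $\rk(\At)$ is the least $R$ for which $\At$ has this form. The \emph{border rank} $\brk(\At)$ is the least $R$ for which $\At$ is a limit of such tensors. Both are subadditive, and neither increases under linear substitutions in $\mb x$, $\mb y$ or $\mb z$. Both are at least the rank of any unfolding of $\At$ and at most the product of any two of its dimensions.

Besides $\nu(S)$ we use a covering number.

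\begin{definition}
The \emph{cover cost} $\kappa(S)$ is the least total cost of a cover of $S$ by fibers, each costing $1$, and by subsets $P$ of slices, each costing $\lceil\sqrt{|P|}\,\rceil$.
\end{definition}

For integers $a\ge0$ we have $\lceil\sqrt a\,\rceil\le\sqrt{2a}$. By Cauchy--Schwarz, it follows that
\begin{equation}\label{eq:cs}
\kappa(S)\le\sqrt{2b\,|S|}\qquad\text{whenever $S$ lies in a union of $b$ slices.}
\end{equation}

\subsection{Models}

\begin{definition}[2RNN and CPRNN]
A 2RNN with hidden size $n$, input size $d$, initial state $\mb h^0$ and element-wise activation $\sigma$ computes
\[
\mb h^t=\sigma(\At\times_1\mb h^{t-1}\times_2\mb x^t+\mb V\mb h^{t-1}+\mb U\mb x^t+\mb b),\qquad\At\in\R^{n\times d\times n}.
\]
It \emph{has pattern $S$} if $\At\in\R^S$. It is a \emph{CPRNN of rank $R$} if $\At=\CP{\mb A,\mb B,\mb C}$ with $R$ columns. The other parameters are unconstrained in both cases.
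\end{definition}

\begin{definition}[Multi-head tensor]
A \emph{$k$-head tensor} of width $m$ and input size $d$ is a tensor $\sum_{e=1}^k\At_e(\mb x_e,\mb y,\mb z_e)$ in $\R^{km\times d\times km}$, where the heads $\At_e\in\R^{m\times d\times m}$ are arbitrary.
\end{definition}

These are the tensors of 2RNNs whose input-dependent transition matrix is block-diagonal.

\begin{definition}[Deep CPRNN]
A \emph{deep CPRNN} is a stack of CPRNNs, each reading the hidden states of the one below, followed by a linear readout. Its \emph{architecture} is the list of ranks, hidden sizes and activations of the layers. Its \emph{total rank} and \emph{total hidden size} are the sums over the layers.
\end{definition}

We call a function \emph{tame} if it is definable, with real parameters, in the real field with exponentiation. Examples are the identity, ReLU, $\tanh$, the sigmoid and softplus. Piecewise linear functions are assumed to have finitely many pieces.

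\section{Theoretical results}

We first bound the rank in tensor space from both sides, and then turn to functions. Complete proofs are in Appendix~\ref{app}.

\subsection{Expressive power of CPRNNs: the rank forced by a pattern}

\begin{theorem}\label{thm:lower}
For every pattern $S$ and every $m\ge1$, almost every $\At\in\R^{S[m]}$ satisfies
\[
\brk(\At)\ \ge\ \nu(S)\,m^2/6000 .
\]
\end{theorem}

\paragraph{Sketch of proof}
It suffices to treat $m=1$. Suppose that an open set of tensors in $\R^S$ has rank at most $R$. Differentiating a decomposition with respect to each weight shows that all monomials $x_iy_jz_l$ with $(i,j,l)\in S$ lie in an ideal generated by $3R$ quadratic forms. Comparing dimensions at this point gives only the parameter count.

We compare dimensions after multiplying $p$ of these monomials. With $N$ variables, all such products lie in a space of dimension roughly $(R/p)^p(N/p)^p$. If the pattern has $s$ well-spread elements, there are roughly $(s/p)^p$ distinct products. The first expression is divided by $p^p$ twice and the second only once, so $R\gtrsim p\cdot s/N$. This is $p$ times the parameter count. For an $h$-spread set, randomly merging variables allows $p\approx s/h^3$ and $N\approx ph$, which gives $R\gtrsim s/h$.

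\subsection{Expressive power of CPRNNs: sharing rank between heads}

A generic head with $d\le m$ has rank of order $md$, so decomposing $k$ heads separately costs order $kmd$. A joint decomposition is much shorter, even when the weights of the heads are unrelated.

\begin{theorem}\label{thm:heads}
Every $k$-head tensor $\At$ of width $m$ and input size $d$ satisfies the following.
\begin{itemize}
\item If $d\ge4^k$, then $\rk(\At)\le6\lceil\sqrt k\,\rceil\,md$.
\item For every $\eps>0$ there is $C=C(\eps)$ such that, if $d\ge k^C$, then $\rk(\At)\le Ck^{1/2+\eps}\,md$.
\end{itemize}
\end{theorem}

\paragraph{Sketch of proof}
Put the heads in a square grid and attach a formal variable $\xi_e$ to each. Read the input $\mb y$ as the coefficient vector of a polynomial in these variables. Row $u$ of the grid acts on polynomials by multiplication and column $v$ by differentiation:
\[
X_u=\sum_{e\in\text{row }u}x_e\,\xi_e,\qquad Z_v=\sum_{e\in\text{column }v}z_e\,\frac{\partial}{\partial\xi_e}.
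\]
If the row and the column cross at the head $e$, the product rule gives
\begin{equation}\label{eq:comm}
x_ez_e\,\mb y=Z_v(X_u\mb y)-X_u(Z_v\mb y).
\end{equation}
Each of $X_u\mb y$ and $Z_v\mb y$ takes $O(d)$ multiplications, which are shared by a whole row or column. In each term of \eqref{eq:comm}, the outer operator and the weights of the head are absorbed in the remaining CP factor.

This needs an exponentially wide input. For the second point we apply it to a constant number of heads, with grids of all aspect ratios, and take Kronecker powers. Differences between consecutive aspect ratios are the pieces whose cost stays under control in these powers.

\medskip
Up to a logarithm, no saving beyond Theorem~\ref{thm:heads} is possible for any block pattern.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $S\subseteq[k]^3$. Then
\begin{itemize}
\item $\nu(S)\le\kappa(S)\le8\lceil\log_2k\rceil\,\nu(S)$.
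\end{itemize}
Moreover, every $\At\in\R^{S[m]}$ satisfies the following.
\begin{itemize}
\item If $m\ge4^{k^2}$, then $\rk(\At)\le6\,\kappa(S)\,m^2$.
\item For every $\eps>0$ there is $C=C(\eps)$ such that, if $m\ge k^C$, then $\rk(\At)\le Ck^\eps\,\nu(S)\,m^2$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give \eqref{eq:main}.

\paragraph{Sketch of proof}
The blocks in a slice share one group of variables, so they can be treated as heads. The blocks in a fiber have rank at most $m^2$ together. To find a cheap cover, take a maximal $h$-spread subset of $S$ for each power of two $h$, and use the fibers and slices that it fills.

\paragraph{Explicit bounds}
Call a nonempty $S\subseteq[k]^3$ \emph{$\lambda$-balanced} if it is $h$-spread for some integer $h\le\lambda\sqrt{|S|/k}$. This says that no slice is much heavier than average and that the pattern is not concentrated on a few fibers. In this case $\nu(S)\ge\sqrt{k|S|}/\lambda$, while \eqref{eq:cs} always gives $\kappa(S)\le\sqrt{2k|S|}$. We obtain the following.

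\begin{corollary}[Square-root law]\label{cor:sqrt}
Let $S\subseteq[k]^3$ have density $\delta=|S|/k^3$, let $m\ge4^{k^2}$, and put $n=km$.
\begin{itemize}
\item Every $\At\in\R^{S[m]}$ has $\rk(\At)\le9\sqrt\delta\,n^2$.
\item If $S$ is $\lambda$-balanced, almost every $\At\in\R^{S[m]}$ has $\brk(\At)\ge\sqrt\delta\,n^2/(6000\lambda)$.
\end{itemize}
\end{corollary}

Some polynomial lower bound on $m$ is necessary in \eqref{eq:main}. The pattern $\{(i,1,i):i\in[k]\}$ has $\nu(S)\le\lceil\sqrt k\,\rceil$, but its generic tensors have an unfolding of rank $km$. This is far above $\sqrt k\,m^2$ when $m$ is far below $\sqrt k$.

\subsection{Comparison with structured 2RNNs}

The upper bounds pass directly to functions. A 2RNN whose tensor has rank at most $R$ is a CPRNN of rank $R$ with the same hidden size and activation. The lower bound needs an argument, because another network could compute the same function with different hidden states.

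We say that an architecture \emph{approximates} a 2RNN of hidden size $n$ if, for every $\eps>0$, some choice of its weights gives an output at time $n+1$ within $\eps$ of $\mb h^{n+1}$ for all $\mb x^1,\dots,\mb x^{n+1}\in[-1,1]^d$. The weights may diverge as $\eps\to0$.

\begin{theorem}\label{thm:rnn}
Let $\sigma$ be tame and real analytic with nowhere vanishing derivative, such as $\tanh$ or the identity. Almost every 2RNN with activation $\sigma$, hidden size $n$ and pattern $S[m]$ has the following property. If a deep CPRNN architecture with tame activations, total rank $R$ and total hidden size $n'$ approximates it, then
\[
R+n'+n\ \ge\ \nu(S)\,m^2/6000 .
\]
The term $n'$ can be dropped if the activations of the CPRNN are piecewise linear. The term $n$ can be dropped if $\sigma$ is linear.
\end{theorem}

\paragraph{Sketch of proof}
Consider the mixed second derivatives of the output with respect to the last input and the earlier inputs. Each product and each activation in the CPRNN adds at most one to the rank of this tensor. For the target, it is $\At$ up to full-rank linear maps and $n$ rank-one terms. Tameness ensures that, along a suitable family of approximations, the derivatives converge almost everywhere.

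\medskip
In the setting of Corollary~\ref{cor:sqrt}, the structured 2RNN has $\delta n^3$ second-order weights. A CPRNN of the same hidden size needs $\Theta(\sqrt\delta\,n^3)$ of them to express it. Passing to the CP parameterization therefore costs a factor of order $\delta^{-1/2}$.

\section{Examples}

\paragraph{Block patterns}
Table~\ref{tab} lists three families. In the second, $S=\{(i,a,\pi_a(i))\}$ for $\ell\le k$ permutations $\pi_a$ of $[k]$, no two of which agree anywhere. This is an automaton whose states and letters each carry $m$ channels. The first family is the case $\ell=1$. These patterns are $\lceil\sqrt k\,\rceil$-spread and lie in $\ell$ slices. In the third family, $k=q^2$ and $S=\{((a,b),(b,c),(a,c)):a,b,c\in[q]\}$, which is $\lceil\sqrt q\,\rceil$-spread. In each case \eqref{eq:nu} and \eqref{eq:cs} agree up to a constant.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
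\toprule
Pattern & Parameter count & Rank & Cover by fibers\\
\midrule
$k$ heads, one input block & $1$ & $\sqrt k$ & $k$\\
Automaton, $k$ states, $\ell$ letters & $\ell$ & $\ell\sqrt k$ & $\ell k$\\
Product of $\sqrt k\times\sqrt k$ matrices & $k^{1/2}$ & $k^{5/4}$ & $k^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Order of the rank of almost every tensor, in units of $m^2$ and for $m$ large, next to the two classical estimates.}\label{tab}
\end{table}

\paragraph{Automata with scalar weights}
Both of our methods also apply without blocks. The automaton that adds letters modulo $n$ has the pattern $S_n=\{(i,j,l)\in[n]^3:l\equiv i+j\bmod n\}$. The two classical estimates are $n/3$ and $n^2$, and neither has the right exponent.

\begin{corollary}\label{cor:cyclic}
There is an absolute constant $\gamma>0$ such that:
\begin{itemize}
\item almost every $\At\in\R^{S_n}$ has $\brk(\At)\ge n^{3/2}/9000$;
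\item every $\At\in\R^{S_n}$ has $\rk(\At)=O(n^{2-\gamma})$.
\end{itemize}
The first point holds for the table of any Latin square of order $n$.
\end{corollary}

\section{Conclusion}

We determined the order of the CP rank needed for every pattern of wide blocks, up to a constant for balanced patterns and up to a logarithm in general. Each fiber of blocks costs one unit, and a group of blocks in a common slice costs the square root of its size. This places multi-head networks and multi-channel automata in the CPRNN hierarchy.

Several questions remain open. We do not know the exact exponent in Corollary~\ref{cor:cyclic}, or a formula that is tight up to a constant for all block patterns. Our upper bounds need very wide blocks, since $C(\eps)$ is large, and we make no claim about practical sizes or about training. Our lower bounds exclude approximation to arbitrary accuracy by a fixed architecture, but they do not quantify the error that remains. Patterns with tied weights are also not covered by the lower bound.

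\section*{Impact Statement}
This work is mathematical, and we foresee no direct societal effect.

\appendix
\section{Proofs}\label{app}

We prove Theorems~\ref{thm:lower}, \ref{thm:heads}, \ref{thm:upper} and~\ref{thm:rnn} and Corollary~\ref{cor:cyclic} in turn. The standard facts (T1)--(T4) about tame sets, and Lemma~\ref{lem:tame} on differentiating limits, are in Appendix~\ref{app:tame}.

\subsection{Proof of Theorem~\ref{thm:lower}}

If $E$ is $h$-spread, then $E[m]$ is $hm$-spread and has $m^3|E|$ elements. Hence $\nu(S[m])\ge m^2\nu(S)$, and we may assume $m=1$.

Fix a nonempty $h$-spread set $E\subseteq S$ and put $s=|E|$. Suppose that the tensors of border rank at most $R$ form a set of positive measure in $\R^S$. It suffices to prove that $R\ge s/(6000h)$.

\paragraph{Differentiating the decomposition}
This set of tensors is tame by (T1), so it contains an open box $\Omega$ by (T3). By (T4) there are factor matrices $\mb A,\mb B,\mb C$ with $R$ columns that are tame functions of $(\At,\eps)\in\Omega\times(0,1)$ and satisfy $\|\CP{\mb A,\mb B,\mb C}-\At\|\le\eps$.

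For $e=(i,j,l)\in S$, let $\partial_e$ be the derivative with respect to the entry $\At_e$. By Lemma~\ref{lem:tame} there is a point of $\Omega$ at which the factors are differentiable for all small $\eps$ and, for all $e\in S$,
\begin{equation}\label{eq:tangent}
F_{e,\eps}:=\sum_{\rho=1}^R\big((\partial_ea_\rho)\,b_\rho c_\rho+(\partial_eb_\rho)\,a_\rho c_\rho+(\partial_ec_\rho)\,a_\rho b_\rho\big)\ \longrightarrow\ x_iy_jz_l\qquad(\eps\to0).
\end{equation}
The $3R$ quadratic forms $b_\rho c_\rho$, $a_\rho c_\rho$, $a_\rho b_\rho$ depend on $\eps$ but not on $e$. Their coefficients in \eqref{eq:tangent} are linear forms in $\mb x,\mb y,\mb z$.

\paragraph{Counting products}
Put $p=\max\{1,\lfloor s/h^3\rfloor\}$ and $N=ph$. Let $\phi=(\phi_1,\phi_2,\phi_3)$ be maps from the three index sets to $[N]$, and substitute
\[
x_i\mapsto\bar x_{\phi_1(i)},\qquad y_j\mapsto\bar y_{\phi_2(j)},\qquad z_l\mapsto\bar z_{\phi_3(l)} .
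\]
This leaves $3N$ variables. Let $w(e)$ be the image of the monomial $x_iy_jz_l$. Let $M(\phi)$ be the number of distinct monomials $w(e_1)\cdots w(e_p)$ with $e_1,\dots,e_p\in E$.

Distinct monomials are linearly independent, and linear independence is an open condition. So, for small $\eps$, the images of the products $F_{e_1,\eps}\cdots F_{e_p,\eps}$ span a space of dimension at least $M(\phi)$. By \eqref{eq:tangent}, each of these images is a linear combination of products of $p$ of the $3R$ substituted quadratic forms and $p$ of the $3N$ variables, with repetitions allowed. Therefore
\begin{equation}\label{eq:count}
M(\phi)\le\binom{3R+p-1}{p}\binom{3N+p-1}{p}.
\end{equation}

\begin{lemma}\label{lem:hash}
If $s<h^3$, some $\phi$ has $M(\phi)\ge s/8$. If $s\ge h^3$, some $\phi$ has $M(\phi)\ge(h^3/15)^p$.
\end{lemma}

\paragraph{Conclusion}
If $s<h^3$, then $p=1$ and $N=h$. Inequality \eqref{eq:count} gives $s/8\le9Rh$, so $R\ge s/(72h)$.

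Now let $s\ge h^3$. We use $\binom ap\le(\mathrm ea/p)^p$ and $3N+p\le4ph$. Taking $p$-th roots in \eqref{eq:count} gives
\[
\frac{h^3}{15}\le\mathrm e^2\cdot\frac{3R+p}{p}\cdot4h,\qquad\text{so}\qquad3R+p\ge\frac{ph^2}{444}.
\]

It remains to bound $p$ in terms of $R$. Each element of $E$ shares a slice with at most $3h^2$ elements of $E$, itself included. A greedy choice thus gives a subset $E'$ of size at least $s/(3h^2)\ge p/3$ with no two elements in a common slice. The indicator tensor of $E'$ has an unfolding of rank $|E'|$. A minor of that order is therefore a nonzero polynomial on $\R^S$, and it is nonzero somewhere in $\Omega$. Hence $R\ge p/3$. Since $p\ge s/(2h^3)$, we obtain
\[
6R\ge\frac{ph^2}{444}\ge\frac{s}{888h},
\]
and so $R\ge s/(6000h)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hash}}

Choose all values of $\phi_1,\phi_2,\phi_3$ independently and uniformly in $[N]$. Independently of these, choose $e_1,\dots,e_p$ independently and uniformly in $E$. Let $Q\ge1$ be the number of $f\in E$ such that $w(f)$ divides $w(e_1)\cdots w(e_p)$.

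At most $Q^p$ tuples in $E^p$ give the same monomial as $(e_1,\dots,e_p)$. Thus $M(\phi)$ is at least the sum of $Q^{-p}$ over all tuples. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\,M(\phi)\ \ge\ s^p\,\E[Q^{-p}]\ \ge\ (s/\E Q)^p .
\end{equation}

Suppose $s<h^3$, so that $p=1$ and $N=h$. The numbers of $f\in E$ differing from $e_1$ in exactly $0,1,2,3$ coordinates are at most $1,3h,3h^2,h^3$. If $f$ differs in $j$ coordinates, then $w(f)=w(e_1)$ with probability $h^{-j}$. Hence $\E Q\le8$, and \eqref{eq:jensen} gives the first claim.

Suppose $s\ge h^3$, so that $p\le s/h^3$, and fix $f\in E$. Let $B\subseteq\{1,2,3\}$ be a nonempty set of modes. Since $E$ is $h$-spread, at most $h^{3-|B|}$ of its elements agree with $f$ on $B$. So a given sample agrees with $f$ on $B$ with probability at most
\[
h^{3-|B|}/s\ \le\ h^{-|B|}/p .
\]
Call a mode \emph{matched} if some sample agrees with $f$ in that mode. If all modes of a set $J$ are matched, then $J$ can be partitioned into parts that are assigned to distinct samples, each sample agreeing with $f$ on its part. A partition with $b$ parts has at most $p^b$ assignments. By independence of the samples, all modes of $J$ are matched with probability at most $\beta_{|J|}h^{-|J|}$, where $(\beta_0,\beta_1,\beta_2,\beta_3)=(1,1,2,5)$ count set partitions.

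Now fix the samples. For $w(f)$ to divide their product, the index of $f$ in each unmatched mode must have the same image under $\phi$ as the index of some sample. This has probability at most $p/N=1/h$, independently for different modes. Summing over the set $J$ of matched modes gives
\[
\Pr\big[w(f)\text{ divides }w(e_1)\cdots w(e_p)\big]\le\sum_{J\subseteq\{1,2,3\}}\beta_{|J|}\,h^{-|J|}\,h^{-(3-|J|)}=\frac{1+3+6+5}{h^3}.
\]
Thus $\E Q\le15s/h^3$, and \eqref{eq:jensen} gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:heads}}

\paragraph{Reduction to a fixed map}
Define the trilinear map
\[
\Phi_{K,D}:\R^K\times\R^D\times\R^K\to(\R^D)^K,\qquad\Phi_{K,D}(\mb x,\mb y,\mb z)=(x_ez_e\,\mb y)_{e\in[K]} .
\]
For a trilinear map $\Psi$ between the same spaces, let $r_x(\Psi)$ be the least $r$ such that
\[
\Psi(\mb x,\mb y,\mb z)=\sum_{\rho=1}^ra_\rho(\mb x)\,b_\rho(\mb y)\,L_\rho(\mb z),
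\]
where $a_\rho,b_\rho$ are linear forms and the $L_\rho$ are arbitrary linear maps into $(\R^D)^K$. Define $r_z(\Psi)$ by exchanging the roles of $\mb x$ and $\mb z$. Both quantities are subadditive, invariant under a change of sign, and at most $KD$.

We claim that if $\Phi_{K,D}=\Psi+\Psi'$, then every $k$-head tensor with $k\le K$ and $d\ge D$ satisfies
\begin{equation}\label{eq:transfer}
\rk(\At)\le\frac{2md}{D}\,\big(r_x(\Psi)+r_z(\Psi')\big).
\end{equation}
Adding zero heads, we may assume $k=K$. Suppose first that $d=D$. For $\alpha\in[m]$, let $\mb x^{(\alpha)}\in\R^K$ list the $\alpha$-th coordinates of $\mb x_1,\dots,\mb x_K$, and define $\mb z^{(\beta)}$ likewise. The weights of the heads define linear forms $\eta_{\alpha\beta}$ on $(\R^D)^K$ such that
\[
\At=\sum_{\alpha,\beta\in[m]}\eta_{\alpha\beta}\big(\Phi_{K,D}(\mb x^{(\alpha)},\mb y,\mb z^{(\beta)})\big).
\]
The contribution of $\Psi$ to this sum is
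\[
\sum_{\alpha\in[m]}\ \sum_{\rho\le r_x(\Psi)}a_\rho(\mb x^{(\alpha)})\ b_\rho(\mb y)\ \Big(\sum_{\beta\in[m]}\eta_{\alpha\beta}\big(L_\rho(\mb z^{(\beta)})\big)\Big),
\]
which is a CP decomposition with $m\,r_x(\Psi)$ terms. Symmetrically, $\Psi'$ contributes $m\,r_z(\Psi')$ terms. For general $d\ge D$, split the input coordinates into $\lceil d/D\rceil\le2d/D$ groups of size at most $D$. This proves \eqref{eq:transfer}.

\begin{lemma}\label{lem:comm}
Let $1\le K\le N_1N_2$ and $D=\binom{2K}{K}$. Then $\Phi_{K,D}=\Psi+\Psi'$ with $r_x(\Psi)\le2N_1D$ and $r_z(\Psi')\le N_2D$.
\end{lemma}

\paragraph{Exponential input size (first bullet point)}
Take $K=k$ and $N_1=N_2=\lceil\sqrt k\,\rceil$ in Lemma~\ref{lem:comm}. Since $D\le4^k\le d$, inequality \eqref{eq:transfer} gives $\rk(\At)\le6\lceil\sqrt k\,\rceil md$.

\paragraph{Polynomial input size (second bullet point)}
The case $k=1$ is trivial, so let $k\ge2$. Fix an integer $g\geq1$ with $3(g+2)\le2^{\eps g}$. Put $K=2^g$, $D=\binom{2K}K$ and $\Phi=\Phi_{K,D}$, all of which depend only on $\eps$. For $0\le j\le g$, Lemma~\ref{lem:comm} with $N_1=2^j$ and $N_2=2^{g-j}$ gives
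\[
\Phi=\Psi_j+\Psi_j',\qquad r_x(\Psi_j)\le2^{j+1}D,\qquad r_z(\Psi'_j)\le2^{g-j}D .
\]
These relations also hold for $j=-1$ with $(\Psi_{-1},\Psi'_{-1})=(0,\Phi)$, and for $j=g+1$ with $(\Psi_{g+1},\Psi'_{g+1})=(\Phi,0)$. For $0\le j\le g+1$ define
\[
\Delta_j=\Psi_j-\Psi_{j-1}=\Psi'_{j-1}-\Psi'_j .
\]
Then $\Phi=\sum_j\Delta_j$. The first expression for $\Delta_j$ gives $r_x(\Delta_j)\le3\cdot2^jD$, and the second gives $r_z(\Delta_j)\le3\cdot2^{g-j}D$. Hence
\begin{equation}\label{eq:product}
r_x(\Delta_j)\,r_z(\Delta_j)\le9KD^2\qquad\text{for all }j .
\end{equation}

The Kronecker product of two trilinear maps is defined by
\[
(\Psi\otimes\tilde\Psi)(\mb x\otimes\tilde{\mb x},\ \mb y\otimes\tilde{\mb y},\ \mb z\otimes\tilde{\mb z})=\Psi(\mb x,\mb y,\mb z)\otimes\tilde\Psi(\tilde{\mb x},\tilde{\mb y},\tilde{\mb z}).
\]
Multiplying decompositions term by term shows that $r_x$ and $r_z$ are submultiplicative. Up to the order of the coordinates, $\Phi^{\otimes L}=\Phi_{K^L,D^L}$. Thus $\Phi_{K^L,D^L}$ is the sum of the $(g+2)^L$ maps $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_L}$. By \eqref{eq:product}, each of them has $r_xr_z\le(9KD^2)^L$, and therefore
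\[
\min\{r_x,r_z\}\le(3\sqrt K\,D)^L .
\]
Let $\Psi$ be the sum of those with $r_x\le r_z$, and let $\Psi'$ be the sum of the others. Then
\[
r_x(\Psi)+r_z(\Psi')\le\big(3(g+2)\sqrt K\,D\big)^L\le(K^L)^{1/2+\eps}D^L .
\]
Take $L=\lceil\log_Kk\rceil$. Then $k\le K^L\le Kk$, and $D^L\le D\,k^{\log_KD}\le k^C$ for a constant $C=C(\eps)$. For $d\ge k^C$, inequality \eqref{eq:transfer} gives $\rk(\At)\le2(Kk)^{1/2+\eps}md$. Enlarging $C$ finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:comm}}

Let $\Pc_t$ be the space of real polynomials of degree at most $t$ in $\xi=(\xi_1,\dots,\xi_K)$. Then $\dim\Pc_K=D$ and $\dim\Pc_{K+1}=\frac{2K+1}{K+1}D\le2D$. Identify $\R^D$ with $\Pc_K$. Choose an injection $e\mapsto(u(e),v(e))$ of $[K]$ into $[N_1]\times[N_2]$, and put
\[
X_u=\sum_{e:\,u(e)=u}x_e\,\xi_e,\qquad Z_v=\sum_{e:\,v(e)=v}z_e\,\frac\partial{\partial\xi_e}.
\]
Define $\Psi$ and $\Psi'$ by their components, which lie in $\Pc_K$:
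\[
\Psi_e=Z_{v(e)}\big(X_{u(e)}\,\mb y\big),\qquad\Psi'_e=-X_{u(e)}\cdot Z_{v(e)}\mb y .
\]
By injectivity, $Z_{v(e)}$ sends the linear polynomial $X_{u(e)}$ to the constant $x_ez_e$. The product rule gives $\Psi_e+\Psi'_e=x_ez_e\,\mb y$, so $\Psi+\Psi'=\Phi_{K,D}$.

To bound $r_x(\Psi)$, note that point evaluations span the dual of $\Pc_{K+1}$. So there are at most $2D$ points $\theta_\rho\in\R^K$ and polynomials $q_\rho\in\Pc_{K+1}$ such that $f=\sum_\rho f(\theta_\rho)q_\rho$ for all $f\in\Pc_{K+1}$. Applying this to $f=X_u\mb y$ gives
\[
\Psi=\sum_{u\in[N_1]}\sum_\rho X_u(\theta_\rho)\ \mb y(\theta_\rho)\ \Big(\mathbf 1_{u(e)=u}\;Z_{v(e)}q_\rho\Big)_{e\in[K]} .
\]
The three factors are linear in $\mb x$, $\mb y$ and $\mb z$ respectively, and the first two are scalars. Hence $r_x(\Psi)\le2N_1D$.

To bound $r_z(\Psi')$, note that the powers $(1+\langle\tau,\xi\rangle)^K$ with $\tau\in\R^K$ span $\Pc_K$. Indeed, for each multi-index $\alpha$ of degree at most $K$, the coefficient of $\tau^\alpha$ is a nonzero multiple of $\xi^\alpha$. Choose a basis of $D$ such powers and write $\mb y=\sum_\rho b_\rho(\mb y)(1+\langle\tau_\rho,\xi\rangle)^K$. Differentiating gives
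\[
\Psi'=\sum_{v\in[N_2]}\sum_{\rho=1}^D\Big(\sum_{f:\,v(f)=v}z_f\,\tau_{\rho,f}\Big)\ b_\rho(\mb y)\ \Big(-\mathbf 1_{v(e)=v}\;K\,X_{u(e)}\,(1+\langle\tau_\rho,\xi\rangle)^{K-1}\Big)_{e\in[K]} .
\]
The three factors are linear in $\mb z$, $\mb y$ and $\mb x$ respectively, and the first two are scalars. Hence $r_z(\Psi')\le N_2D$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Packing and covering (first bullet point)}
Write $\nu=\nu(S)$. An $h$-spread set has at most $h$ elements in a fiber, and at most $\min\{|P|,h^2\}\le h\sqrt{|P|}$ elements in a subset $P$ of a slice. Summing over a cover gives $\nu\le\kappa(S)$.

For the other inequality let $g=\lceil\log_2k\rceil\ge1$. For $h=1,2,4,\dots,2^g$, choose an $h$-spread set $E_h\subseteq S$ that is maximal under inclusion. Then $|E_h|\le\nu h$. Also $E_{2^g}=S$, because $S$ is itself $2^g$-spread. Hence $S$ is covered by $E_1$ and the $g$ sets $E_{2h}\setminus E_h$.

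The set $E_1$ is covered by at most $\nu$ fibers. Now fix $h<2^g$. Call a fiber \emph{full} if it contains $h$ elements of $E_h$, and a slice \emph{full} if it contains $h^2$ of them. There are at most $3|E_h|/h\le3\nu$ full fibers and at most $3|E_h|/h^2\le3\nu/h$ full slices. By maximality, every element of $S\setminus E_h$ lies in one of these.

To cover $E_{2h}\setminus E_h$, take all full fibers. What remains has at most $2\nu h$ elements and lies in at most $3\nu/h$ slices. By \eqref{eq:cs} it can be covered at cost $\sqrt{12}\,\nu\le4\nu$. Altogether $\kappa(S)\le\nu+7g\nu\le8g\nu$.

\paragraph{Rank bounds (second and third bullet points)}
Take a cover of cost $\kappa(S)$ and assign each block of $\At$ to one member of the cover that contains it. The blocks assigned to a fiber form a tensor with two dimensions equal to $m$, which has rank at most $m^2$.

Consider a subset $P$ of a slice, so that $|P|\le k^2$. After permuting the modes, its blocks all use the same $m$ variables of the second mode. Their sum is obtained from a $|P|$-head tensor with $d=m$ by identifying some of the groups $\mb x_e$ with each other and some of the groups $\mb z_e$ with each other. This does not increase the rank.

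If $m\ge4^{k^2}$, Theorem~\ref{thm:heads} bounds the rank of this sum by $6\lceil\sqrt{|P|}\,\rceil m^2$. Summing over the cover proves the second point.

For the third point, let $C_0$ be the constant of Theorem~\ref{thm:heads} for $\eps/4$, with $C_0\ge1$. If $m\ge k^{2C_0}$, the rank of the sum is at most $C_0k^{\eps/2}\sqrt{|P|}\,m^2$. Hence $\rk(\At)\le C_0k^{\eps/2}\kappa(S)m^2$. The first point and the bound $\log_2k=O(k^{\eps/2})$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rnn}}

Write $\mb u=(\mb x^1,\dots,\mb x^n)$ and $\mb v=\mb x^{n+1}$. For a scalar function $f(\mb u,\mb v)$, let $\Hs f$ be the matrix of mixed derivatives $\partial^2f/\partial u_i\partial v_j$. For a vector-valued $f$, let $\Hs f$ be the third-order tensor obtained by stacking these matrices. For $C^2$ functions,
\begin{equation}\label{eq:rules}
\begin{aligned}
\Hs\big(f(\mb u)\,g(\mb u,\mb v)\big)&=\nabla_{\mb u}f\,(\nabla_{\mb v}g)^\top+f\,\Hs g,\\
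\Hs\big(\psi(a)\big)&=\psi''(a)\,\nabla_{\mb u}a\,(\nabla_{\mb v}a)^\top+\psi'(a)\,\Hs a .
\end{aligned}
\end{equation}

\paragraph{The target}
Let $\mb J$ be the Jacobian of $\mb u\mapsto\mb h^n$. Its minor with respect to $x^1_1,\dots,x^n_1$ is an analytic function of the parameters and of $\mb u$. This function is not identically zero. To see this, take $\At=0$, $\mb b=0$, let $\mb U$ have a single nonzero entry $U_{11}=1$, and let $\mb V$ shift coordinate $i$ to coordinate $i+1$. Then $h^n_i$ is the $i$-fold iterate of $\sigma$ applied to $x_1^{n-i+1}$, and the minor is nonzero.

The zero set of a nonzero analytic function is null. So, for almost all parameters, $\mb J$ has rank $n$ at almost every $\mb u$. Fix such parameters for which $\At$ also satisfies Theorem~\ref{thm:lower}.

Let $\mb a$ be the pre-activation at time $n+1$. By \eqref{eq:rules},
\[
\Hs h^{n+1}_l=\sigma'(a_l)\,\mb J^\top\At_{:,:,l}+\sigma''(a_l)\,\nabla_{\mb u}a_l\,(\nabla_{\mb v}a_l)^\top,\qquad l\in[n].
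\]
When $\mb J$ has rank $n$, the first terms form a tensor from which $\At$ is recovered by linear substitutions, since $\sigma'$ never vanishes. The second terms form a tensor of rank at most $n$, which is zero if $\sigma$ is linear. Thus, at almost every input,
\begin{equation}\label{eq:target}
\brk(\At)\le\brk(\Hs\mb h^{n+1})+n,
\end{equation}
and the term $n$ is absent if $\sigma$ is linear.

\paragraph{The approximating network}
By (T1) and (T4), weights achieving error at most $\eps$ can be chosen as a tame function of $\eps$. All hidden units and pre-activations of the deep CPRNN are then tame functions of $(\mb u,\mb v,\eps)$. By (T2) and (T3), each activation $\psi$ is $C^2$ outside a finite set of exceptional values.

Call $(\mb u,\mb v,\eps)$ \emph{regular} if all these functions are $C^2$ near it, and every pre-activation that takes an exceptional value there is constant near it. The first condition fails on a tame null set by (T3). The second fails on a finite union of sets $Y\setminus\operatorname{int}Y$, where $Y$ is a tame level set. These sets have empty interior, so they are null as well.

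At a regular point, go through the computation of time step $n+1$ layer by layer. The coordinates of $\mb v$ and the hidden states of time $n$ have $\Hs=0$. Each of the $R$ products has one factor depending on $\mb u$ alone. By \eqref{eq:rules}, its matrix $\Hs$ lies in the span of the earlier ones and one new matrix of rank at most one.

The same holds for each of the $n'$ activations. No new matrix is needed if the pre-activation is locally constant or if $\psi''=0$ at its value. For a piecewise linear activation, one of these two cases always occurs.

So the matrices $\Hs$ of all coordinates of the output $\mb o_\eps$ lie in the span of $R+n'$ matrices of rank at most one. This means that $\rk(\Hs\mb o_\eps)\le R+n'$, and the bound is $R$ for piecewise linear activations.

By Lemma~\ref{lem:tame}, almost every input in the open cube is regular for all small $\eps$ and satisfies $\Hs\mb o_\eps\to\Hs\mb h^{n+1}$. The same bounds therefore hold for $\brk(\Hs\mb h^{n+1})$. Combining them with \eqref{eq:target} and Theorem~\ref{thm:lower} proves the theorem. \qed

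\subsection{Proof of Corollary~\ref{cor:cyclic}}

\paragraph{Lower bound}
The table of a Latin square has $n^2$ elements, with one in each fiber and $n$ in each slice. It is $\lceil\sqrt n\,\rceil$-spread, so $\nu\ge n^{3/2}/\sqrt2$. Apply Theorem~\ref{thm:lower} with $m=1$.

\paragraph{Upper bound}
Let $C$ be the constant of Theorem~\ref{thm:upper} for $\eps=1/4$. For large $n$, put $k=\lfloor n^{1/(C+1)}\rfloor\ge2$ and $m=\lceil n/k\rceil\ge k^C$. Pad the tensor with zeros to side $km\le2n$, and cut each mode into $k$ intervals of length $m$.

As $i$ and $j$ range over two given intervals, each of $i+j$ and $i+j-n$ ranges over $2m-1$ consecutive integers, which meet at most three intervals. Hence $S_n\subseteq S[m]$ for a pattern $S\subseteq[k]^3$ with $|S|\le6k^2$. By \eqref{eq:cs}, $\nu(S)\le\kappa(S)\le\sqrt{12}\,k^{3/2}$. Theorem~\ref{thm:upper} then gives rank $O(k^{7/4}m^2)=O(n^2k^{-1/4})$. We may take $\gamma=1/(4C+4)$. \qed

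\subsection{Additional Lemmas}\label{app:tame}

The real field with exponentiation is o-minimal \citep{wilkie1996}. We use the following standard facts about its definable (tame) sets \citep[Chapters 1, 3, 6 and 7]{dries1998}.
\begin{itemize}
\item[(T1)] A set or function defined by a first-order formula from polynomials and tame functions is tame.
\item[(T2)] A tame subset of $\R$ is a finite union of points and intervals. A tame function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
\item[(T3)] A tame set with empty interior is null. A tame function on an open set is $C^2$ outside a relatively closed tame null set.
\item[(T4)] Every tame family of nonempty sets has a tame choice function.
\end{itemize}
The next lemma is a standard consequence, which we prove for completeness.

\begin{lemma}\label{lem:tame}
Let $\Omega$ be an open box.
\begin{enumerate}
\item If $Y\subseteq\Omega\times(0,1)$ is tame and null, then for almost every $x\in\Omega$ we have $(x,\eps)\notin Y$ for all small $\eps$. In particular, for almost every $x$, a given tame function on $\Omega\times(0,1)$ is $C^2$ near $(x,\eps)$ for all small $\eps$.
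\item Suppose that $g:\Omega\times(0,1)\to\R$ is tame and that $g(x,\eps)\to0$ as $\eps\to0$ for almost every $x$. Then its partial derivatives in $x$ of orders one and two also tend to $0$ for almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, $\{\eps:(x,\eps)\in Y\}$ is null for almost every $x$. It is then finite by (T2). Together with (T3), this proves the first point.

For the second, let $g_i$ equal $\partial g/\partial x_i$ where this derivative exists and $0$ elsewhere. It is tame, so $\lambda(x)=\lim_{\eps\to0}g_i(x,\eps)$ exists in $[-\infty,\infty]$. Suppose that $\lambda>0$ on a set of positive measure. Then, for some integer $j\ge1$, the tame set
\[
\{x:\ g(x,\eps)\to0,\ \text{ and }\ g_i(x,\eps)>1/j\ \text{ for all }\eps<1/j\}
\]
has positive measure. By (T3) it contains a box, and hence a segment $[x,x']$ with $x'-x$ a positive multiple of the $i$-th basis vector. The mean value theorem gives $g(x',\eps)-g(x,\eps)>\|x'-x\|/j$ for all $\eps<1/j$. The left side tends to $0$, which is a contradiction.

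The case $\lambda<0$ is symmetric, so $g_i\to0$ almost everywhere. Applying the same argument to $g_i$, and using the first point, gives the claim for second derivatives.
\end{proof}

\end{document}
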